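# Quadratic complexity bounds for decentralized price adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study dual methods for convex resource allocation in which $m$ prices are divided among $K$ agents, each observing only the excess supply of its own resources. A single manager reaches accuracy $\varepsilon$ in $O(m\Lambda)$ rounds, where $\Lambda=\ln(m/\varepsilon)$. We prove that $\Omega(m^2\Lambda/\ln m)$ rounds are necessary as soon as the agents form two groups with at least $m/3$ prices each. This holds for all deterministic processes if $\varepsilon\le m^{-15}$, and for all randomized processes if $\varepsilon\le e^{-m}$. We also construct a randomized process which exchanges no messages and finds an approximate market equilibrium in $O(K^{O(1)}m^2\Lambda\ln^2(m\Lambda))$ rounds. It requires a common clock, exact observations, and equal responses to equal prices. Local computation is not counted. Thus, for a fixed number of agents with a balanced division of prices, decentralization multiplies the complexity at high accuracy by $m$, up to logarithmic factors.

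**Keywords:** convex programming, dual methods, lower complexity bounds, decentralization, resource allocation

## 1 Introduction

Lagrangian relaxation turns a convex resource allocation problem into a search for prices. Producers respond optimally to posted prices, and the resulting excess supply is a subgradient of the dual function. In the dual subgradient method with averaging (DSMA) of Nesterov and Shikhman [13], the price of a resource is computed from the past excess supplies of this resource alone, and objective values remain private. Hence the $m$ prices may be entrusted to agents who never talk to each other, in the spirit of Arrow and Hurwicz [1]. The rate $O(1/\sqrt t)$ of DSMA is optimal if the dimension is unrestricted. For given $m$, however, a manager who sees the whole excess supply does far better. Cutting plane methods need only $O(m\Lambda)$ rounds, $\Lambda=\ln(m/\varepsilon)$, and also recover a primal solution [11, 12, 15].

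Our aim is to determine how much of this speed is lost by decentralization itself, whatever rules the agents use. Suppose that the agents form two groups with at least $m/3$ prices each. We show that $\Omega(m^2\Lambda/\ln m)$ rounds are needed by deterministic processes for $\varepsilon\le m^{-15}$, and by randomized processes for $\varepsilon\le e^{-m}$. In the same ranges, the speed of a single manager can be restored only by communicating $\Omega(m)$ bits per round.

The quadratic order is correct. Given a common clock and exact, repeatable market responses, $K$ agents can find an $\varepsilon$-equilibrium in $O(K^{O(1)}m^2\Lambda\ln^2(m\Lambda))$ rounds, using private randomness and no messages. For fixed $K$ and $\varepsilon\le e^{-m}$, this matches the lower bound in both $m$ and $\Lambda$, up to their logarithms. Two deterministic agents need $O(m^2\Lambda^2\ln(m\Lambda))$ rounds, so that the exponent of $m$ is also sharp at polynomial accuracy.

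Let us relate these results to earlier work. The information required by price mechanisms in general economies is studied in [16]. Fast local price updates are known under substitutability assumptions [4]. Many lower bounds in distributed optimization restrict the iterates to linear spans of gradients, see e.g. [8]. The bound in [18] has no such restriction, but it concerns processors which know their functions, and it is essentially linear in the dimension. Closest to our lower bound are the memory lower bounds of Marsden, Sharan, Sidford and Valiant [10] and of Blanchard, Zhang and Jaillet [2]. We borrow their device of hiding a hard function behind a random linear constraint, and the adaptive choice of this function from [2]. Our agents have unlimited memory. The obstacle is instead that only one group sees the constraint, while both groups have to satisfy it.

Our method uses several known ideas: signalling through observed payoffs [3, 9], backward computation of accuracy certificates [11], cuts rounded in a local norm [5], randomized comparison of distributed sums [14], and Carathéodory reduction by groups [7]. The main difficulty is that no signalling channel is guaranteed to exist. We show that a group of agents unable to reach equilibrium always reveals a new channel, and that this channel can be made cheap to use.

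The results have limits. We count rounds rather than arithmetic operations. We prove convergence of averages of the trial prices, but not of the trial prices themselves, as is done in [13]. The optimal dependence on $K$, and the randomized complexity for $\ln(1/\varepsilon)\ll m$, remain open.

Section 2 contains the lower bounds and the methods. Section 3 applies them to the resource allocation models of [13]. Three technical lemmata are proved in the Appendix.

We write $\langle\cdot,\cdot\rangle$ for the standard scalar product, $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the usual norms, and $\|\cdot\|_F$ for the Frobenius norm. Further, $e_j$ is a coordinate vector, $\mathbf 1$ is the vector of ones, and $x_+$ is the positive part of $x$. Coordinates are denoted by $x^{(j)}$, and blocks by subscripts. For an affine function $h$ and a convex body $Q$ we put $\|h\|_Q=\max_Q|h|$. All maps are assumed to be Borel measurable.

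## 2 Decentralized price adjustment

Consider the problem

$$f^*=\max_{x\in X}\{f(x) : Ax\le b\},\tag{1}$$

where $X$ is convex and compact, $f$ is concave and continuous, and $b\in\mathbb R^m$. Its dual is

$$\Psi^*=\min_{p\ge0}\Psi(p),\qquad \Psi(p)=\max_{x\in X}\,[f(x)+\langle p,b-Ax\rangle].\tag{2}$$

**Assumption 1 (Normalization)** *Some $x\in X$ satisfies $Ax<b$. Moreover, $\|b-Ax\|_\infty\le1$ on $X$, and (2) has a solution $p^*\in[0,3/4]^m$.*

The first condition gives $f^*=\Psi^*$. The other two amount to a choice of units, once bounds on supplies and prices are known.

**Assumption 2 (Repeatable response)** *Whenever $p$ is posted, the same maximizer $x(p)$ in (2) is chosen.*

The excess supply $F(p)=b-Ax(p)$ is a subgradient of $\Psi$ at $p$. In particular, it is monotone: $\langle F(p)-F(p'),p-p'\rangle\ge0$.

**Definition 1 (Decentralized process)** *The $m$ coordinates are partitioned into $K$ nonempty blocks, one per agent. In every round, agent $i$ posts its block $p_i$ of a vector $p\in[0,1]^m$ and observes the block $F_i(p)$. After $T$ rounds it outputs its block of $\bar p\in[0,1]^m$. Its decisions are arbitrary functions of its own history and, in a randomized process, of its random tape. The partition, the numbering of agents and the round number are known to all.*

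For vectors $p^r\in[0,1]^m$ and weights $w_r\ge0$ summing to one, we use the residual of [11]:

$$\operatorname{res}=\max_{u\in[0,1]^m}\sum_r w_r\langle F(p^r),p^r-u\rangle .$$

**Lemma 1 (Primal-dual accuracy)** *If $\operatorname{res}\le\varepsilon$, then $\bar p=\sum_r w_rp^r$ and $\bar x=\sum_r w_rx(p^r)$ satisfy*

$$\Psi(\bar p)-\Psi^*+\tfrac14\|(A\bar x-b)_+\|_1\le\varepsilon,\qquad f(\bar x)\ge f^*-\varepsilon.\tag{3}$$

**Proof:** We have $\Psi(p^r)=f(x(p^r))+\langle F(p^r),p^r\rangle$. Averaging gives $\Psi(\bar p)-f(\bar x)+\|(A\bar x-b)_+\|_1\le\varepsilon$. It remains to use $\Psi(\bar p)\ge f^*$ and $f(\bar x)\le\Psi^*+\langle p^*,A\bar x-b\rangle$. $\square$

We call a pair satisfying (3) an *$\varepsilon$-equilibrium*.

### 2.1 Lower complexity bounds

Let the agents form two groups with at least $2d$ prices each. Throughout this subsection, $d$ exceeds a large absolute constant $d_0$, and $\varepsilon\le d^{-15}$. We give the process additional power. All agents share a random seed. Communication is free within each group and from the second group to the first. After each round, the first group may send $\beta\ge0$ bits to the second.

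Among the coordinates of $p-\frac12\mathbf 1$, select $y\in\mathbb R^d$ from the first group and $z,z'\in\mathbb R^d$ from the second. Fix an integer $k\ge1$ and $\gamma\in(0,\frac12]$ with

$$\gamma^3\ge80\,d^{5/2}\sqrt\varepsilon .\tag{4}$$

Put $\zeta=2\varepsilon d/\gamma^2$, so that $40\zeta d^{3/2}\le\gamma\sqrt\varepsilon$.

Call $\varphi:\mathbb R^d\to\mathbb R$ *admissible* if:

- it is the maximum of a compact family of affine functions with slopes in the Euclidean unit ball;
- $|\varphi|\le d$ on $[-\frac12,\frac12]^d$;
- its minimum is at most $\frac12$ and is attained at some $y^*$ with $\|y^*\|_2\le\frac14$.

For a $d\times d$ matrix $U$ with $\|U\|_F\le1$, set

$$\Psi(p)=\max\Big\{\|(z-y,\;z'-Uy)\|_\infty-\zeta,\ \ \frac\zeta d\,\varphi(y)\Big\}.\tag{5}$$

The minimum of $\Psi$ equals $\frac\zeta d\varphi(y^*)$ and is attained at $(y^*,y^*,Uy^*)$. The response $F(p)$ is a subgradient of the first active piece in a fixed order of the pieces.

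On $[0,1]^m$, this is the dual function of an instance of (1). Indeed, write $\Psi$ as the maximum of $a+\langle g,p\rangle$ over a compact set of pairs $(a,g)$ with $\|g\|_\infty\le1$. Let $X$ be the convex hull of the points $(a,\mathbf 1-g)$ and of one point $(a_0,0)$. Let $f(x)$ be the first coordinate of $x$, let $Ax$ consist of the other coordinates, and let $b=\mathbf 1$. For sufficiently negative $a_0$, the extra point is never chosen on the cube, and Assumption 1 holds.

Call $p$ *close* if $\|(z-y,z'-Uy)\|_\infty\le2\zeta$. At other points of the cube the response does not depend on $\varphi$, and $\Psi(p)-\Psi^*>\zeta/2\ge\varepsilon$. Therefore,

$$\Psi(\bar p)-\Psi^*\le\varepsilon\quad\Longrightarrow\quad \bar p\text{ is close and }\varphi(\bar y)-\varphi(y^*)\le\gamma^2/2.\tag{6}$$

Treat the output as the price vector of round $T+1$. Along a run we maintain a subspace $E\subset\mathbb R^d$, initially $\{0\}$. A close point with $\operatorname{dist}(z,E)>\gamma$ is called a *record*, and its $z$ is added to $E$. Since $2\zeta\sqrt d\le\gamma$, every close point satisfies, after this update,

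$$\operatorname{dist}(y,E)\le2\gamma .\tag{7}$$

**Lemma 2 (Few records)** *Let the entries of $U$ be independent centered Gaussians with standard deviation $1/(10d)$. Suppose that $T(\beta+\ln d)\le c_0kd\ln(1/\varepsilon)$, where $c_0>0$ is a small absolute constant. Then, for every fixed seed, the following holds with probability at least $0.98$: we have $\|U\|_F\le1$, and for every admissible $\varphi$ there are fewer than $k$ records.*

**Proof:** By Markov's inequality, $\|U\|_F>1$ has probability at most $0.01$. If $\|U\|_F\le1$, every close point satisfies

$$\|z'-Uz\|_\infty\le4\zeta\sqrt d.\tag{8}$$

In each round, the second group observes either zero or one of $4d$ signed coordinate vectors. Hence all its prices are determined by one of $(2^\beta(4d+1))^T$ histories, through a map which depends on neither $U$ nor $\varphi$.

Fix a history and $k$ rounds in which each $z$ is at distance more than $\gamma$ from the span of the previously selected ones. For a row $u$ of $U$, each product $\langle u,z\rangle$ is Gaussian with standard deviation at least $\gamma/(10d)$, conditionally on the previous products. It falls within $4\zeta\sqrt d$ of a prescribed number with probability at most $40\zeta d^{3/2}/\gamma\le\sqrt\varepsilon$. The rows are independent. Thus, (8) holds in all $k$ rounds with probability at most $\varepsilon^{kd/2}$. A union bound over histories and sets of rounds gives

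$$(2^\beta(4d+1))^T\,2^{T+1}\,\varepsilon^{kd/2}\le0.01.\qquad\square$$

**Theorem 1 (Lower bounds)** *There are absolute constants $c,d_0>0$ with the following property. Let two groups hold at least $2d$ prices each and communicate as above, where $d\ge d_0$. Let $\varepsilon\le d^{-15}$.*

*(i) If a deterministic process achieves $\Psi(\bar p)-\Psi^*\le\varepsilon$ on every instance satisfying Assumptions 1 and 2, then*

$$T\ge c\,\frac{d^2\ln(1/\varepsilon)}{\beta+\ln d}.$$

*(ii) If a randomized process achieves this with probability at least $1/10$ on every such instance, then*

$$T\ge c\,\frac{d\,\min\{d,\ln(1/\varepsilon)\}\,\ln(1/\varepsilon)}{\beta+\ln d}.$$

**Proof:** In both parts we choose $k$ and $\gamma$, assume the bound on $T$ from Lemma 2, and derive a contradiction. The functions $\varphi$ are variants of classical constructions, cf. [12].

(i) Take $k=\lfloor d/2\rfloor$ and $\gamma=1/(56k^{3/2})$. Then (4) holds for large $d$. Fix $U$ with the property in Lemma 2. For orthonormal $v_1,\dots,v_k$, let

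$$\varphi(y)=\max\Big\{-\frac1{4\sqrt k},\ \max_{1\le i\le k}\big[\langle v_i,y\rangle-5i\gamma\big]\Big\}.$$

This function is admissible. Its minimum $-1/(4\sqrt k)$ is attained at $-\sum_iv_i/(4\sqrt k)$.

Choose $v_1$ arbitrarily. When the $i$-th record is posted, $i<k$, choose $v_{i+1}$ orthogonal to the updated $E$ and to $v_1,\dots,v_i$, before responding. Vectors still undefined at the end are chosen in the same way. This is possible since $2(k-1)<d$.

Consider a close point, after whose update there are $i<k$ records. By (7), $|\langle v_l,y\rangle|\le2\gamma$ for all $l>i$. Hence the pieces $l\ge i+2$ lie strictly below the piece $i+1$, and the response depends only on vectors already chosen. The construction is therefore a run of the process on the final $\varphi$, up to the posting of a $k$-th record. By Lemma 2, such a record never occurs. A close output thus satisfies

$$\varphi(\bar y)\ge-2\gamma-5k\gamma\ge-\frac1{8\sqrt k},$$

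which contradicts (6).

(ii) Take $k=\lfloor\min\{d,\ln(1/\varepsilon)\}/100\rfloor$ and $\gamma=20^{-k}/8$. Since $\gamma^3\ge\varepsilon^{0.09}/512$ and $d^{5/2}\le\varepsilon^{-1/6}$, condition (4) holds for large $d$. Fix a seed and $U$ with the property in Lemma 2.

Let $\xi_1,\dots,\xi_k$ be independent uniform unit vectors. Put $a_0=0$ and $a_i=a_{i-1}+20^{-i}\xi_i$. Let $B_i$ be the ball with center $a_i$ and radius $20^{-i}/4$. These balls are nested. Define

$$\varphi=\max_{1\le i\le k}\varphi_i,\qquad\varphi_i(y)=20^{-i}\|y-a_i\|_2+o_i,\qquad o_1=0,\quad o_{i+1}=o_i+\frac{20^{-2i}}8.$$

Outside $B_i$ we have

$$\varphi_{i+1}-\varphi_i\le20^{-2i}\Big(-\frac{19}{80}+\frac1{400}+\frac18\Big)<0,$$

so that all pieces after the $i$-th are inactive there. Since $\|a_k-a_i\|_2\le20^{-i}/19$, the minimum of $\varphi$ equals $o_k$ and is attained at $a_k$. Hence $\varphi$ is admissible. Outside $B_k$ it exceeds $o_k+16\gamma^2$. By (6), a successful process posts a close point with $y\in B_k$.

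Let $E_i$ be the subspace $E$ just after the first close point with $y\in B_i$ is posted, and let $E_0=\{0\}$. Whether such a point occurs, and the subspace $E_i$ if it does, are determined by $\xi_1,\dots,\xi_i$.

For $i<k$, the subspace $L_i=E_i+\mathbb Ra_i$ has dimension at most $k\le d/100$. Given $\xi_1,\dots,\xi_i$, the squared length of the projection of $\xi_{i+1}$ on $L_i$ has mean at most $0.01$ and variance at most $0.02/d$. By Chebyshev's inequality, $\operatorname{dist}(\xi_{i+1},L_i)\le\frac12$ has probability at most $1/d$. With probability at least $0.99$, this happens for no $i$.

In that case $\operatorname{dist}(B_{i+1},E_i)>20^{-i-1}/4\ge2\gamma$. By (7), reaching $B_{i+1}$ requires a new record. Reaching $B_k$ requires $k$ records, which is impossible. Averaging over the seed, $U$ and $\xi$, we find an instance on which the process fails with probability at least $0.97$. $\square$

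For two groups with at least $m/3$ prices each, take $d=\lfloor m/6\rfloor$. This gives the lower bounds stated in the Introduction.

### 2.2 Dual cutting planes with coalitions

We return to Definition 1, without communication or a shared seed. Let $m\ge2$, and let $0<\varepsilon\le\delta\le\frac12$, where $\delta$ is the allowed probability of failure. Put

$$\nu=\frac{\varepsilon}{10m},\qquad\alpha=\frac1{m+2},\qquad N=\Big\lceil\frac1\alpha\ln\frac m\nu\Big\rceil,\qquad w_r=\frac{\alpha(1-\alpha)^{r-1}}{1-(1-\alpha)^N},\quad r=1,\dots,N.$$

A *schedule* is a sequence of $N$ points, the point in *slot* $r$ having weight $w_r$. These weights are fixed in advance. This allows agents to average consistently without consulting each other.

**Lemma 3 (Schedules)** *For every probability distribution on at most $m+2$ points, there is a schedule of these points whose distribution is within $2\nu/m$ of it in the $\ell_1$-norm.*

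**Proof:** In step $r$, choose a point of largest remaining mass and subtract $\alpha(1-\alpha)^{r-1}$ from its mass. This is possible, since the total remaining mass is $(1-\alpha)^{r-1}$. At the end, at most $\nu/m$ is left. Normalization adds at most the same error. $\square$

Agents may be able to signal through the market.

**Definition 2 (Lines)** *A line with sender $k$ is a pair of price vectors which differ at most in block $k$. Every agent knows $k$ and its own blocks of the pair. The line yields an arc $k\to i$ if $F_i$ takes different values at the two vectors.*

Given a list of $D$ lines, the agents post both vectors of each line and so learn their incoming arcs. Afterwards, one bit can be sent along all arcs in $D$ rounds, each sender choosing one of its two blocks. By repeated forwarding, a message of $B$ bits from each agent arrives at all agents reachable from it in $O(K^2DB)$ rounds. We call this *flooding*.

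Our method maintains a list of $K^{O(1)}$ *permanent* lines. The strongly connected components of their arcs are called *coalitions*. Every agent learns its coalition by flooding first the names of the agents, and then the sets of names received. Broadcasting one bit within a coalition takes $K^{O(1)}$ rounds.

Broadcasting every cut to full precision would cost order $m^2\Lambda^2$ bits. The next lemma saves almost a factor $\Lambda$.

**Lemma 4 (Cutting planes in a coalition)** *Let a coalition hold $n$ coordinates, and let $Y\subset\mathbb R^n$ be a known cube of half-side $\rho$. Let $\eta,\delta'\in(0,\frac12]$ and $a=\eta\rho/(48000n^7)$. Let $G$ be a vector field on $Y+[-a,a]^n$ with $\|G\|_\infty\le2$. In an evaluation of $G$, each member chooses its block of the argument and sees its block of the value.*

*With at most $M=O(n\ln(n/\eta))$ evaluations at points $y_k$, and $O(KnM\ln^2(KM/\delta'))$ broadcast bits, the members obtain common weights $\lambda_k\ge0$ summing to one. With probability at least $1-\delta'$,*

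$$\sum_k\lambda_k\langle G(y_k),y_k-u\rangle\le\eta\rho\qquad\text{for all }u\in Y.\tag{9}$$

*Given the past, each $y_k$ is uniformly distributed on a cube of half-side $a$ with center in $Y$.*

Every coalition has a *level* $l\in\{1,\dots,K^2\}$, to which we assign the scale

$$\rho_l=\nu q^{K^2+1-l},\qquad q=(\varepsilon/m)^{C_0}K^{-3K}.$$

Here $C_0$ is a sufficiently large absolute constant. Coalitions of lower level fluctuate on a much smaller scale, so that those of higher level will hardly notice them.

The coalitions compute their plans in increasing order of levels. For a coalition $S$ of level $l$ with $n$ coordinates, let $G(y)$ be the value of $F_S$ when $S$ posts $y$, agents of lower level post their centers, and all others post $0$. The field $G$ is monotone. The *plan* of $S$ is computed in three steps.

- **(a)** Apply Lemma 4 to $G$ on $[\nu,1-\nu]^n$ with $\eta=\nu\rho_l$. Form the *center* $c_S=\sum_k\lambda_ky_k$ and $\bar g_S=\sum_k\lambda_kG(y_k)$. Each member knows its blocks of both vectors.
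- **(b)** With fresh random numbers, apply Lemma 4 to $y\mapsto G(c_S+y)-\bar g_S$ on $[-\rho_l,\rho_l]^n$ with $\eta=\nu$. This gives a distribution on points near $c_S$.
- **(c)** Reduce its support to $n+1$ points, changing the mean of $G$ by at most $\nu$ in the $\ell_1$-norm. Use Lemma 3 to obtain a schedule $p_S^1,\dots,p_S^N$, and evaluate $G$ at these points.

The reduction in (c) follows [7]. Split the support into $2(n+1)$ nearly equal groups, or into singletons if it is smaller. Broadcast the group means of $G$ with $O(\Lambda)$ bits per coordinate. By Carathéodory's theorem, $n+1$ groups can be reweighted so as to preserve the rounded mean. After $O(\ln(m\Lambda))$ repetitions, at most $n+1$ points remain. The cost is $O(m^2\Lambda\ln(m\Lambda))$ bits.

A time window of fixed length is reserved for each pair consisting of a level and a smallest member. In it, evaluation rounds alternate with floods. If a random failure prevents completion, the coalition uses the midpoint of the cube as its center and as its schedule.

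A computation of all plans is called a *trial*. A *scene* is a triple $s=(\tau,l,r)$ of a trial, a level and a slot. For a set $\mathcal A$ of agents, let $p(s,\mathcal A)$ be the following price vector, based on trial $\tau$:

- agents of level below $l$ post their centers;
- the other agents in $\mathcal A$ post their values for slot $r$;
- the remaining agents post $0$.

A coalition $S\subset\mathcal A$ is *disturbed in $\mathcal A$ at trial $\tau$* if

$$F_S(p(s,\mathcal A))\ne F_S(p(s,S))$$

for some scene $s=(\tau,l,r)$ in which $l$ is the level of $S$ in that trial. The right-hand side is known from (c). Let $\mathcal K$ be the set of all agents.

> **Dual Cutting Planes with Coalitions (DCPC)**
>
> Start without permanent lines. Perform $K$ epochs, each consisting of Steps 1–3.
>
> 1. Determine the coalitions and give them level $1$.
> 2. Perform $K^2$ trials. In each, all agents rewind their random tapes and compute their plans. Then they post $p(s,\mathcal K)$ for all scenes of the trial. Every coalition disturbed in $\mathcal K$ at this trial is *promoted*: its level increases by one.
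> 3. Add permanent lines by the procedure of Lemma 6.
>
> Finally, post the joint schedule $p^1,\dots,p^N$ of the last trial and average with the weights $w_r$.

Two lemmata, proved in the Appendix, show that each epoch either solves the problem or enlarges a coalition.

**Lemma 5 (Undisturbed plans)** *Fix the coalitions and their levels, and use Lemma 4 with $\delta'=\delta K^{-3K}/(4K)$. Except on an event of probability at most $\delta K^{-3K}$, a trial without promotions yields a joint schedule with $\operatorname{res}\le\varepsilon$.*

**Lemma 6 (Merging)** *There is a procedure of $O(K^{O(1)}N\ln N)$ rounds which adds $K^{O(1)}$ permanent lines. These lines are determined by the coalitions and the trials of the epoch. If every trial had a promotion, then the number of coalitions decreases.*

**Theorem 2 (Complexity of DCPC)** *Let Assumptions 1 and 2 hold, let $m\ge2$, and let $0<\varepsilon\le\delta\le\frac12$. For every partition into $K$ blocks, DCPC is a decentralized process which finds an $\varepsilon$-equilibrium with probability at least $1-\delta$. The number of its rounds is*

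$$O\big(K^{C}m^2\Lambda\ln^2(m\Lambda/\delta)\big),\qquad\Lambda=\ln(m/\varepsilon),$$

*where $C$ is an absolute constant.*

**Proof:** Lines transmit without error. Hence, given the random tapes, a trial is determined by the coalitions and their levels. There are at most $K^{3K}$ such configurations. With probability at least $1-\delta$, the conclusion of Lemma 5 holds for all of them. It suffices to show that the last trial has no promotion.

A trial without promotions is repeated identically until its epoch ends. Coalitions can only merge, so some of the $K$ epochs leaves them unchanged. By Lemma 6, this epoch has a trial without promotions. The next epoch repeats the same trials and adds the same lines, and so do all later ones. Thus the last trial has no promotion, and Lemma 1 applies.

For the count, note that $\ln(1/\rho_l)=O(K^3\Lambda)$. By Lemma 4, one plan takes $O(K^{O(1)}m^2\Lambda\ln^2(m\Lambda/\delta))$ evaluations and bits. Each bit takes $K^{O(1)}$ rounds, and there are $K^{O(1)}$ windows. The remaining steps take $O(K^{O(1)}N\ln N)$ rounds, where $N=O(m\Lambda)$. $\square$

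The estimate $\operatorname{res}\le\varepsilon$ uses only boundedness and monotonicity of $F$. It therefore holds for monotone variational inequalities on the cube as well.

### 2.3 Two deterministic agents

**Theorem 3 (Deterministic upper bound)** *Let Assumptions 1 and 2 hold, let $K=2$, and let $\varepsilon\le\frac12$. Then a deterministic decentralized process finds an $\varepsilon$-equilibrium in $O(m^2\Lambda^2\ln(m\Lambda))$ rounds.*

**Proof:** For an agent who sees a whole field $G$, the proof of Lemma 4 works with exact cuts and without perturbations, hence deterministically. Apply Carathéodory's theorem to the vectors $(G(y_k),\langle G(y_k),y_k\rangle)$, and then Lemma 3. With $O(m\Lambda)$ evaluations, this gives a schedule whose residual for $G$ is at most $\varepsilon/2$. Call such a schedule *good*.

Each agent computes a *first* schedule, which is good for its own block of $F$ when the other agent posts $0$. It also computes a *second* schedule, which is good for its own block of $F$ averaged over the first schedule of the other agent. An evaluation of this average takes $N$ rounds.

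Let $P_i$ consist of $0$ and the points of both schedules of agent $i$. For each $(p_1,p_2)\in P_1\times P_2$, form the two lines which pair this vector with $(0,p_2)$ and with $(p_1,0)$. Along these $O(N^2)$ lines, each agent announces whether it has an incoming arc and, if so, the number of a line which yields it. This takes $O(N^2\ln N)$ rounds.

If both arcs exist, then both agents know a working line in each direction. They exchange their observations, rounded to precision $\nu$, and compute the same good schedule for the rounded field $F$. This takes $O(m^2\Lambda^2)$ rounds and gives $\operatorname{res}\le\varepsilon/2+m\nu$. They post the $r$-th point in each of the final rounds $(r,s)$, where $1\le r,s\le N$.

Otherwise, an agent without an incoming arc uses its first schedule, and an agent with an incoming arc uses its second. In the final round $(r,s)$, agent 1 posts its $r$-th point and agent 2 its $s$-th point. An agent without an incoming arc observes the same values as when the other posts $0$. An agent with an incoming arc faces the first schedule of the other. With the weights $w_rw_s$, each therefore contributes at most $\varepsilon/2$ to the residual.

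In all cases, Lemma 1 applies with the weights $w_rw_s$. $\square$

## 3 Optimal resource allocation

We now apply these bounds to the three markets of [13]. Producers only respond to prices and average their responses with weights known in advance. They disclose no profits.

### 3.1 Resource management

Here $I$ producers with concave profits $f_i$, convex compact production sets $X_i$ and nonnegative matrices $A_i$ share $m$ resources:

$$\max_{x_i\in X_i}\Big\{\sum_{i=1}^If_i(x_i):\ \sum_{i=1}^IA_ix_i\le b\Big\}.\tag{10}$$

This is an instance of (1). Let the resources be divided among $K$ managers, each observing the aggregate excess supply of its own resources.

Theorem 1 applies to this market even with a single producer. Indeed, the instances (5) have a linear profit and $A\ge0$, and a shift of the first coordinate makes $X$ nonnegative. In particular, the theorem covers every rule on the price cube which, like DSMA, updates each price from its own history.

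Conversely, the managers can produce a whole sequence of averages converging at a nearly geometric rate. Fix $\delta\in(0,\frac12]$. Run DCPC for $j=1,2,\dots$ with accuracy $\varepsilon_j=(\delta/m)^{2^j}$ and failure probability $2^{-j}\delta$. Let $(x[t],p[t])$ be the averages from the last run completed by round $t$.

**Theorem 4 (Convergence of resource management)** *Let (10) satisfy Assumptions 1 and 2, with $m\ge2$. With probability at least $1-\delta$, for all $t$ after the first run, the pair $(x[t],p[t])$ is an $\varepsilon[t]$-equilibrium, where*

$$\varepsilon[t]=\exp\Big(-\frac{c\,t}{K^Cm^2\ln^2(t/\delta)}\Big)$$

*and $c>0$ is an absolute constant.*

**Proof:** All runs succeed with probability at least $1-\delta$. Let run $j$ be the last completed one. Its final schedule alone shows that $t\ge m\ln(m/\varepsilon_j)$. The numbers $\ln(1/\varepsilon_i)$ double from run to run. Summing the bounds of Theorem 2 over the first $j+1$ runs gives

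$$t=O\big(K^Cm^2\ln(1/\varepsilon_j)\ln^2(t/\delta)\big).\qquad\square$$

### 3.2 Resource distribution and auction

In the distribution problem of [13], producer $i$ has an individual constraint $A_ix_i\le y_i$ and an individual price vector $p_i\in\mathbb R^m_+$. A distributor chooses the shares $y_i$, with $\sum_iy_i\le b$, at a convex cost. Producer $i$ observes only its own excess supply $y_i-A_ix_i$. This is an instance of (1) with $Im$ prices and $K=I$ agents. Theorem 2 gives the following.

**Corollary 1 (Resource distribution)** *Let the distribution problem satisfy Assumptions 1 and 2, let $I\ge2$, and let $0<\varepsilon\le\delta\le\frac12$. With probability at least $1-\delta$, the producers find an $\varepsilon$-equilibrium in $O(I^{C+2}m^2\Lambda\ln^2(Im\Lambda/\delta))$ rounds, where $\Lambda=\ln(Im/\varepsilon)$.*

The auction is the special case without costs or further constraints on the nonnegative shares. Its dual function is at least the dual function of (10) at the highest offers $\max_ip_i$, and both have the same minimum [13, proof of Lemma 4]. Hence, with a fixed rule for breaking ties, the highest averaged offers are $\varepsilon$-optimal prices for (10).

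## Appendix

**Proof of Lemma 4:**

We use two facts about a convex body $Q\subset\mathbb R^n$ with centroid $c$. A half-space with $c$ on its boundary contains at most the fraction $1-1/e$ of the volume of $Q$ [6]. Further, $-(Q-c)\subset n(Q-c)$, see [17]. By the second fact, if all widths of $Q$ exceed $\omega$, then $Q$ contains the ball of radius $\omega/(n+1)$ around $c$.

After translation and scaling, $Y=[-1,1]^n$. Put

$$\omega=\frac{\eta}{24n},\qquad\kappa=\frac1{20n^2},\qquad\theta=\frac1{1000n^4},\qquad\text{so that}\quad a=\frac{\theta\omega}{2n^2}.$$

*Step 1: approximate sums.* Let member $i$ hold an affine function $h_i$, and let $h=\sum_ih_i$. Suppose that a body $Q$ and a number $W\ge2$ are known, with $\|h_i\|_Q\le e^W$ and $\|h\|_Q\ge e^{-W}$. We claim that, with probability at least $1-\delta''$, the members can find a common affine function $\hat h$ such that

$$\|\hat h-h\|_Q\le\theta\|h\|_Q,\tag{11}$$

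using $O(Kn\ln^2(KnW/\delta''))$ bits.

Take a simplex of maximal volume in $Q$. All points of $Q$ have barycentric coordinates in $[-1,1]$ with respect to it. So it suffices to approximate $h$ at each vertex within $\theta\|h\|_Q/(n+1)$. Round the local values to multiples of $\theta e^{-W}/(4K(n+1))$. It remains to approximate a sum $s=\sum_in_i$ of integers of $O(W+\ln(Kn))$ bits with relative error $\theta/(4(n+1))$.

Let $s_j=\sum_i\lfloor n_i/2^j\rfloor$, so that $|s_j-s/2^j|\le K$. Put $D=K+8K(n+1)/\theta$. To test whether $|s_j|\le D$, one member broadcasts a random prime larger than $2D$, and all members broadcast their summands modulo this prime. The test also gives the value of $s_j$ when $|s_j|\le D$. It errs only if the prime divides a nonzero number $s_j-v$ with $|v|\le D$. Primes of $O(\ln(KnW/\delta''))$ bits make the total error probability of all tests at most $\delta''$.

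If $|s_0|\le D$, then $s$ is known. Otherwise, binary search finds $j$ with $|s_{j+1}|\le D<|s_j|$. Then $2^{j+1}s_{j+1}$ approximates $s$ with relative error at most $2K/(D-K)$. The claim follows.

*Step 2: forward pass.* Start from $Q_0=Y$. As long as all widths of $Q_k$ exceed $\omega$, take its centroid $c_k$ and proceed as follows.

If $c_k\notin Y$, choose an affine function $\ell_k(u)=\pm(u-c_k)^{(j)}$ which is nonpositive on $Y$, and put $\hat\ell_k=\ell_k$.

If $c_k\in Y$, call the step *productive*. Each member perturbs its coordinates of $c_k$ independently and uniformly in $[-a,a]$. This gives $y_k\in c_k+\theta(Q_k-c_k)$. Put

$$\ell_k(u)=\langle G(y_k),u-y_k\rangle.$$

One bit per member tells whether $\|G(y_k)\|_\infty\le\eta/(3n)$. If so, the single point $y_k$ satisfies (9), and we stop. Otherwise, apply (11) on $Q_k$ to $\ell_k^0(u)=\langle G(y_k),u-c_k\rangle$. Subtract the value of the approximation at $c_k$, and call the result $\hat\ell_k$. On $Q_k$, the functions $\hat\ell_k$ and $\ell_k$ differ from $\ell_k^0$ by at most $2\theta\|\ell_k^0\|_{Q_k}$ and $\theta\|\ell_k^0\|_{Q_k}$, respectively.

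In both cases,

$$\hat\ell_k(c_k)=0,\qquad\|\hat\ell_k-\ell_k\|_{Q_k}\le4\theta\|\hat\ell_k\|_{Q_k}.\tag{12}$$

Define the commonly known bodies

$$H_k=\{u\in Q_k:\hat\ell_k(u)\le0\},\qquad Q_{k+1}=H_k+\kappa(Q_k-c_k).$$

Let $u_k$ minimize $\hat\ell_k$ on $Q_k$. Then $\|\hat\ell_k\|_{Q_k}\le n|\hat\ell_k(u_k)|$, and hence

$$\tfrac12(u_k+c_k)+\tfrac1{2n}(Q_k-c_k)\subset H_k.$$

Thus $Q_{k+1}$ lies in a translate of $(1+2n\kappa)H_k$, and

$$\operatorname{vol}Q_{k+1}\le e^{0.1}(1-1/e)\operatorname{vol}Q_k\le0.7\operatorname{vol}Q_k.$$

After $J\le M=O(n\ln(n/\eta))$ steps, $Q_J$ has width at most $\omega$ in the direction of some unit vector $v$.

*Step 3: backward pass.* For each sign, start from $h^J(u)=\pm\langle v,u-c_J\rangle-\omega$, which is nonpositive on $Q_J$. Suppose that $h^{k+1}\le0$ on $Q_{k+1}$, and that $h^{k+1}$ is a sum of functions held by the members. Put $h=h^{k+1}-\omega/M$ and $\sigma=-\max_{H_k}h\ge\omega/M$. In this step, all norms refer to $Q_k$.

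The definition of $Q_{k+1}$ gives $\kappa\max_{Q_k}(h-h(c_k))\le\sigma$. So the oscillation of $h$ on $Q_k$ is at most $(n+1)\sigma/\kappa$, and

$$\|h\|\le41n^3\sigma .$$

Compute $\hat h$ by (11). By Lagrange duality, the members can find a common $\mu_k\ge0$ with

$$\hat h-\mu_k\hat\ell_k\le\max_{H_k}\hat h\qquad\text{on }Q_k.$$

Evaluation at $u_k$ gives $\mu_k\|\hat\ell_k\|\le2n\|\hat h\|\le3n\|h\|$. By (11) and (12), we have on $Q_k$

$$h^k:=h-\mu_k\ell_k\le-\sigma+(2+12n)\theta\|h\|\le-\sigma+0.574\,\sigma\le0 .$$

The function $h^k$ is again a sum of functions held by the members.

At $k=0$ we may drop the nonproductive steps, since their $\ell_k$ are nonpositive on $Y$. With sums over productive steps, we obtain

$$\pm\langle v,u-c_J\rangle-2\omega\le\sum_k\mu_k^\pm\ell_k(u),\qquad u\in Y.$$

Put $\mu_k=\mu_k^++\mu_k^-$. Adding both inequalities gives $\sum_k\mu_k\ell_k\ge-4\omega$ on $Y$. Maximizing each of them over $Y$, and using $|\ell_k|\le6n$, gives $6n\sum_k\mu_k\ge2-4\omega\ge1$. Hence $\lambda_k=\mu_k/\sum_j\mu_j$ satisfies (9), because $24n\omega=\eta$.

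*Step 4: cost.* All bodies $Q_k$ lie in a ball of radius $e^{O(M)}$. The functions approximated in Step 2 have norm at least $\eta\omega/(3n(n+1))$, and those in Step 3 have norm at least $\omega/M$. By the bound on $\mu_k$, one backward step multiplies a bound on the local coefficients by at most $e^{O(M)}$. Thus $W=O(M^2)$ suffices in Step 1. That step is used at most $3M$ times, and we take $\delta''=\delta'/(3M)$. $\square$

**Proof of Lemma 5:**

Except with probability $\delta K^{-3K}/2$, all applications of Lemma 4 succeed. Note that $\rho_l\le\nu/4$. Hence all points used below lie in $[0,1]^m$.

*One coalition.* Let $S$ have level $l$. In (a), put $V=\sum_k\lambda_k\langle G(y_k),y_k-c_S\rangle$. By monotonicity,

$$V=\tfrac12\sum_{k,j}\lambda_k\lambda_j\langle G(y_k)-G(y_j),y_k-y_j\rangle\ge0.$$

Inequality (9) gives $V+\langle\bar g_S,c_S-u\rangle\le\nu\rho_l$ on $[\nu,1-\nu]^n$. The center is within $\nu\rho_l/n$ of this cube in the maximum norm. Therefore,

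$$V\le2\nu\rho_l,\qquad\langle\bar g_S,c_S-u\rangle\le\nu\rho_l\quad\text{for }u\in[\nu,1-\nu]^n.\tag{13}$$

For every $y$, monotonicity also gives

$$\langle G(y)-\bar g_S,y-c_S\rangle+V=\sum_k\lambda_k\langle G(y)-G(y_k),y-y_k\rangle\ge0.$$

Insert this into (9) for (b), and maximize over $u\in[-\rho_l,\rho_l]^n$. It follows that the mean of $G$ in (b) is within $3\nu$ of $\bar g_S$ in the $\ell_1$-norm. After (c), we have

$$\Big\|\sum_rw_rG(p_S^r)-\bar g_S\Big\|_1\le6\nu,\qquad\|p_S^r-c_S\|_\infty\le2\rho_l.\tag{14}$$

*Stability.* Let $s=(\tau,l,r)$ and $p=p(s,\mathcal K)$. The vector $p^r$ differs from $p$ only in blocks of lower level, by at most $2q\rho_l$ per coordinate. Let $j$ be a coordinate of $S$, and put $\Delta=8mq\rho_l/\nu$. Monotonicity between $p^r$ and $p\pm\Delta e_j$ gives

$$F^{(j)}(p-\Delta e_j)-\frac\nu2\le F^{(j)}(p^r)\le F^{(j)}(p+\Delta e_j)+\frac\nu2 .$$

The function $F^{(j)}$ is nondecreasing in coordinate $j$. Hence

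$$|F^{(j)}(p^r)-F^{(j)}(p)|\le Z+\frac\nu2,\qquad Z=F^{(j)}(p+\Delta e_j)-F^{(j)}(p-\Delta e_j)\ge0.$$

The plans of the other coalitions depend on $S$ only through $c_S$. Condition on all random numbers except those used by $S$ in (b). This fixes the blocks of $p$ outside $S$, for every $r$.

Now place any one evaluation point of (b) into the block $S$. Given the past and its other coordinates, its $j$-th coordinate is uniform on an interval of half-length $a\ge\nu\rho_l/(48000m^7)$. Since $F^{(j)}$ takes values in $[-1,1]$, we get $\mathbb EZ\le2\Delta/a$. So $Z>\nu/2$ has probability $O(m^8q/\nu^3)$.

There are $O(m^3\Lambda^2)$ choices of a coordinate, an evaluation point and a slot. For large $C_0$, the total probability is at most $\delta K^{-3K}/2$. Outside this event,

$$\|F_S(p^r)-F_S(p(s,\mathcal K))\|_\infty\le\nu\qquad\text{for all }S\text{ and }r.\tag{15}$$

*Conclusion.* If nobody is promoted, then $F_S(p(s,\mathcal K))=G(p_S^r)$. Let $c$ and $\bar g$ consist of the blocks $c_S$ and $\bar g_S$. By (14) and (15), $\bar F=\sum_rw_rF(p^r)$ satisfies $\|\bar F-\bar g\|_1\le7m\nu$. For $u\in[0,1]^m$, we obtain from (13) and (14)

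$$\begin{aligned}\sum_rw_r\langle F(p^r),p^r-u\rangle&=\sum_rw_r\langle F(p^r),p^r-c\rangle+\langle\bar F-\bar g,c-u\rangle+\langle\bar g,c-u\rangle\\&\le m\nu+7m\nu+2m\nu=\varepsilon.\qquad\square\end{aligned}$$

**Proof of Lemma 6:**

Say that $S$ is *disturbed in $\mathcal A$* if this holds at some trial of the epoch. It is tested by posting $p(s,\mathcal A)$ for all $K^4N$ scenes and broadcasting one bit per member. For this, each agent only needs to know whether it belongs to $\mathcal A$.

*The procedure.* Start with $\mathcal A=\mathcal K$. Let $S_i$ be the coalition of agent $i$. Phase $i=1,\dots,K$ consists of $K$ passes over $j=1,\dots,K$. At each of these $K^2$ tests, $S_j$ leaves $\mathcal A$ if it is contained in $\mathcal A$ and not disturbed in it. At the end of the phase, record $\mathcal A_i=\mathcal A$ and then remove $S_i$. There are at most $K$ coalitions, so every coalition in $\mathcal A_i$ is disturbed in $\mathcal A_i$.

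For each *root* $i<K$, form the *candidate lines*

$$\Big(p\big(s,\mathcal C\cup(\mathcal A_i\cap\{1,\dots,k-1\})\big),\ \ p\big(s,\mathcal C\cup(\mathcal A_i\cap\{1,\dots,k\})\big)\Big).\tag{16}$$

Here $s$ is any scene and $k$ is any sender. The set $\mathcal C$ is either $S_i$, or the set $\mathcal A$ at one of the tests of phase $i+1$. Let $\Gamma_i$ be the graph formed by the arcs of these lines and by the permanent arcs inside coalitions.

There are $K^{O(1)}N$ candidate lines, which is too many to keep. We select among them by two floods in $\Gamma_i$. First, for every sender from which it has a candidate arc, each agent floods the slot number of the first line yielding this arc. Second, agent $i$ floods the list of all slot numbers it knows, padded to length $K^2$.

All lines (16) whose slot is an entry of this list become permanent. They are indexed by the position in the list. An agent who has not received the list uses slot $1$ at every position. In any case each agent stores its own blocks, so the results are lines in the sense of Definition 2. The bounds on the numbers of lines and rounds follow.

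*Some set $\mathcal A_i$ is nonempty.* Suppose that all $K^2$ trials had a promotion. Then some coalition ends at a level above $K$. The at most $K-1$ other coalitions leave some final level $l_0\le K$ unoccupied. Let $\mathcal W\ne\emptyset$ be the set of agents whose final level exceeds $l_0$.

Each coalition $S\subset\mathcal W$ was promoted from $l_0$ in some trial $\tau$. All agents of level at least $l_0$ in that trial belong to $\mathcal W$. Hence $p(s,\mathcal A)=p(s,\mathcal K)$ for all $s=(\tau,l_0,r)$ and all $\mathcal A\supset\mathcal W$. So $S$ is disturbed in every such $\mathcal A$, and $\mathcal A_1\supset\mathcal W$.

*The last nonempty set yields a cycle.* A coalition is never disturbed in itself, so $\mathcal A_K=\emptyset$. Let $i<K$ be the last index with $\mathcal A_i\ne\emptyset$. Then $S_i\subset\mathcal A_i$, since otherwise $\mathcal A_{i+1}=\mathcal A_i$.

Every other coalition $S\subset\mathcal A_i$ leaves in phase $i+1$, at a test with some current set $\mathcal C$. It is disturbed in $\mathcal A_i$, but not in $\mathcal C$. Thus

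$$F_S(p(s,\mathcal A_i))\ne F_S(p(s,\mathcal C))$$

for some scene $s$. Adding the agents of $\mathcal A_i\setminus\mathcal C$ one by one, we find a line (16) with an arc from $\mathcal A_i\setminus\mathcal C$ into $S$. Its sender belongs to $S_i$ or to a coalition which left before $S$. By induction, every agent of $\mathcal A_i$ is reachable from $i$ in $\Gamma_i$.

The same argument with $\mathcal C=S_i$ gives an arc from some $k\in\mathcal A_i\setminus S_i$ into $S_i$. Hence $\Gamma_i$ has a closed walk through $i$ and $k$.

*The cycle becomes permanent.* All agents on this walk can reach $i$. So the list of agent $i$ contains a working slot for every candidate arc of the walk. All agents of $\mathcal A_i$ receive the list. The blocks of the other agents in (16) do not depend on the slot. Therefore all arcs of the walk are yielded by permanent lines, and $i$ and $k$ now belong to the same coalition. $\square$
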